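# Optimal Designs for Poisson Count Data with Arbitrary Block Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the $D$-optimal individual designs for multiple Poisson regression with a random block effect of any known distribution with finite mean. The results use the exact Fisher information and hold for any number of covariates. They require the standardized side lengths of the rectangular design region to be at least $\ln 3$, and this constant is best possible. For a class of models containing the normal random intercept model, the design is unique and is also optimal among all population designs. For this class we give a necessary and sufficient condition for its optimality on an arbitrary rectangular region. Regions with equal standardized side lengths are treated without any lower bound.

## 1 Introduction

Counts taken on the same individual or in the same group are usually dependent. A common way to model this is to multiply their Poisson means by a shared random block effect. A Gamma distributed effect gives a likelihood in closed form. A lognormal effect gives the standard generalized linear mixed model with a normal random intercept, whose likelihood has no closed form.

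For independent Poisson counts, Russell et al. (2009) found the $D$-optimal designs for multiple regression on sufficiently large rectangular regions. Independent negative binomial counts were treated by Rodríguez-Torreblanca and Rodríguez-Díaz (2007) for one covariate, by D. Schmidt and Schwabe (2017) for several covariates, and by Graßhoff et al. (2018) for binary covariates. For a normal random intercept, Niaparast (2009) and Waite and Woods (2015) obtained designs for counts from quasi-likelihood substitutes for the Fisher information.

The closest work is that of M. Schmidt and Schwabe (2018). Their main result, Theorem 4.4, gives the $D$-optimal design for Gamma block effects, provided that every standardized side length of the design region is at least a certain number $z^*$, which exceeds 2. M. Schmidt (2023) studied maximin designs for the same model.

The present paper improves that theorem in two ways. The Gamma distribution is replaced by an arbitrary distribution with finite mean, and the bound on the side lengths is lowered to the sharp constant $\ln 3\approx1.10$. Although the likelihood is not explicit, the distribution enters the information matrix only through its mean and one scalar function $J$. We prove that $J$ is concave for lognormal, Gamma, inverse Gaussian and other block effects. Concavity yields uniqueness of the design and shows that all blocks may receive the same design. The latter statement is false for general distributions.

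Section 2 studies the Fisher information, and Section 3 relates $D$-optimality to a family of criteria that does not involve the distribution of the block effect. Section 4 contains the optimal designs and compares them with those for the Gamma distribution. Optimality is local, that is, for a given parameter value. The proofs are collected in the appendix.

## 2 The mixed Poisson model

The statistical units are independent, and each is observed $m$ times. A unit carries a block effect $\Theta\ge0$ with known distribution and mean $\mu\in(0,\infty)$. Given $\Theta$, its responses $Y_1,\dots,Y_m$ at the settings $x_1,\dots,x_m$ are independent and Poisson distributed with means $\Theta\lambda(x_j)$. Here
$$\lambda(x)=\exp(f(x)^T\beta),\qquad f=(1,\tilde f^T)^T,\qquad \beta=(\beta_0,\dots,\beta_k)^T,\qquad k\ge1 .$$

For $s>0$ put $U=s\Theta$, and let $N$ be Poisson distributed with mean $U$ given $\Theta$. For $n\ge0$ define
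$$p_n=P(N=n),\qquad u_n=E(U\mid N=n),\qquad g_n=n-u_n,\qquad \delta_n=g_{n+1}-g_n .$$
These are functions of $s$, and a prime denotes the derivative. From $p_n=E(e^{-U}U^n)/n!>0$ we get
$$p_nu_n=(n+1)p_{n+1},\qquad sp_n'=p_ng_n=np_n-(n+1)p_{n+1},\qquad su_n'=u_n\delta_n .\tag{2.1}$$
Thus the Fisher information in $N$ about $\ln s$ is
$$J(s)=\sum_{n\ge0}p_ng_n^2=\sum_{n\ge0}\frac{\bigl(np_n-(n+1)p_{n+1}\bigr)^2}{p_n}.$$

The next theorem extends Theorem 2.2 of M. Schmidt and Schwabe (2018). It rests on the classical fact that conditioning on the block total removes the block effect (cf. Hausman et al., 1984).

**Theorem 2.1.** *Let $s=\sum_j\lambda(x_j)$ and $\bar f=s^{-1}\sum_j\lambda(x_j)f(x_j)$. One unit has the Fisher information matrix*
$$I(\beta)=J(s)\,\bar f\bar f^T+\mu\sum_{j=1}^m\lambda(x_j)\bigl(f(x_j)-\bar f\bigr)\bigl(f(x_j)-\bar f\bigr)^T .$$

**Lemma 2.2.** *The function $J$ is continuously differentiable on $(0,\infty)$ and satisfies*
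$$0<J(s)\le\mu s,\qquad sJ'(s)=\sum_{n\ge0}p_nu_n\delta_n^2>0.\tag{2.2}$$

The optimal designs will be governed by the elasticity
$$\eta(s)=sJ'(s)/J(s)>0 .$$
For the Gamma distribution with shape $a$ and rate $b$ we have $u_n=s(a+n)/(b+s)$. Hence $J(s)=as/(b+s)$ and $\eta(s)=b/(b+s)$. For constant $\Theta$ we have $J(s)=\mu s$ and $\eta=1$.

**Theorem 2.3.** *Suppose that $\ln\Theta$ has a density $e^{-\varphi}$ with $\varphi\in C^3(\mathbb R)$ and $|\varphi'''|\le\varphi''$. Then $J$ is concave.*

**Remark 2.4.** The hypothesis is the generalized self-concordance condition of Bach (2010). It holds for a normal random intercept of any variance, since then $\varphi'''=0$. It holds for $\varphi(v)=\text{const}-av+be^v+ce^{-v}$ with $b,c\ge0$, which covers the Gamma, inverse Gamma and generalized inverse Gaussian distributions. It also holds for scaled $F$-distributions, where $\varphi(v)=\text{const}-av+c\ln(1+be^v)$.

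## 3 Design, information and optimality criteria

We use the design framework of M. Schmidt and Schwabe (2018). Let the design region $\mathscr X$ be compact, and let the components of $f$ be continuous and linearly independent on $\mathscr X$. An individual design $\xi$ is a finitely supported probability measure on $\mathscr X$. Put
$$S(\xi)=\int\lambda\,d\xi,\qquad c(\xi)=\frac1{S(\xi)}\int\lambda\tilde f\,d\xi,\qquad C(\xi)=\int\lambda\,\bigl(\tilde f-c(\xi)\bigr)\bigl(\tilde f-c(\xi)\bigr)^Td\xi .$$
These three quantities determine, and are determined by, the Poisson information matrix $M_{\rm Po}(\xi)=\int\lambda ff^Td\xi$. Moreover $\det M_{\rm Po}=S\det C$. By Theorem 2.1 the information per observation is
$$M(\xi)=\frac{J(mS)}{m}\begin{pmatrix}1&c^T\\ c&cc^T\end{pmatrix}+\mu\begin{pmatrix}0&0\\0&C\end{pmatrix},\tag{3.1}$$
so that
$$\det M(\xi)=\frac{\mu^k}{m}\,J(mS)\det C=\mu^k\,\frac{J(mS)}{mS}\,\det M_{\rm Po}(\xi).\tag{3.2}$$

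A population design $\zeta$ gives the individual design $\xi_i$ to a proportion $q_i$ of the units, and $M(\zeta)=\sum_iq_iM(\xi_i)$. A design of either kind is $D$-optimal if it maximizes the determinant among all designs of that kind. Unless stated otherwise, "design" means individual design.

For $\xi=\sum_iq_i\xi_i$ the decomposition of covariance gives
$$C(\xi)=\sum_iq_i\Bigl[C(\xi_i)+S(\xi_i)\bigl(c(\xi_i)-c(\xi)\bigr)\bigl(c(\xi_i)-c(\xi)\bigr)^T\Bigr].\tag{3.3}$$
Hence, for every $\varepsilon>0$, the criterion
$$\Psi_\varepsilon(\xi)=\ln\det C(\xi)+\varepsilon\ln S(\xi)$$
is concave. For $\varepsilon\le1$ it is a compound of the $D$- and $D_s$-criteria in the Poisson model. M. Schmidt and Schwabe (2018) found a related compound representation for the Gamma distribution.

**Lemma 3.1.** *A design $\xi$ maximizes $\Psi_\varepsilon$ if and only if $C$ is regular and*
$$\lambda(x)\Bigl[\bigl(\tilde f(x)-c\bigr)^TC^{-1}\bigl(\tilde f(x)-c\bigr)+\frac\varepsilon S\Bigr]\le k+\varepsilon\qquad\text{for all }x\in\mathscr X.\tag{3.4}$$
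*In that case (3.4) is an equality on the support of $\xi$. All maximizers have the same matrix $M_{\rm Po}$.*

The bracket in (3.4) can also be written as $f(x)^TM_{\rm Po}^{-1}f(x)-(1-\varepsilon)/S$.

**Theorem 3.2.**

*(i) A $D$-optimal design exists. Every $D$-optimal design $\xi^*$ maximizes $\Psi_\varepsilon$ for $\varepsilon=\eta(mS(\xi^*))$.*

*(ii) If $J$ is concave, then every design with this property is $D$-optimal, and all $D$-optimal designs have the same value of $S$.*

*(iii) If $J$ is concave, then giving a $D$-optimal individual design to all units is a $D$-optimal population design.*

## 4 $D$-optimal designs

From now on $f(x)=(1,x^T)^T$ with $x\in\mathbb R^k$, the slopes $\beta_1,\dots,\beta_k$ are nonzero, and $\mathscr X$ is a product of compact intervals of lengths $\ell_1,\dots,\ell_k>0$. We call $L_i=|\beta_i|\ell_i$ the standardized side lengths. Let $d$ be the vertex at which $\lambda$ is largest, and let $\mathscr X_0$ be the union of the $k$ edges through $d$. The standard unit vectors of $\mathbb R^k$ are denoted by $e_i$.

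Put $\rho(t)=(e^t-1)/t^2$, and let $\tau\approx1.5936$ be the positive root of $(t-2)e^t=-2$. Since $t^3\rho'(t)=(t-2)e^t+2$, the function $\rho$ decreases on $(0,\tau]$ and increases on $[\tau,\infty)$. Its minimum is $\rho(\tau)\approx1.544$.

For $\gamma>-1$ let $z=z(\gamma)$ be the unique solution of $(z-2)e^z=2\gamma$ in $(\tau,\infty)$. It is strictly increasing in $\gamma$. Put $z_0=0$ and $z_i=\min(z,L_i)$ for $i\ge1$, and define
$$\omega_i=\frac1{1+\gamma e^{-z_i}},\qquad w_i=\frac{\omega_i}{\omega_0+\dots+\omega_k},\qquad i=0,\dots,k.$$
Our candidates are the designs
$$\xi_\gamma=\begin{Bmatrix}d&d-(z_1/\beta_1)e_1&\dots&d-(z_k/\beta_k)e_k\\ w_0&w_1&\dots&w_k\end{Bmatrix}.$$
This family depends neither on $m$ nor on the distribution of $\Theta$. Finally, let
$$\varepsilon(\gamma)=\sum_{i=0}^k\omega_i-k=1-\sum_{i=0}^k\frac{\gamma}{e^{z_i}+\gamma},\qquad s(\gamma)=m\lambda(d)\sum_{i=0}^kw_ie^{-z_i}.\tag{4.1}$$

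We call side $i$ *short* if $L_i<z(\gamma)$, and *long* otherwise. For a long side $\omega_i=2/z$. Therefore each $\omega_i$ is continuous and strictly decreasing in $\gamma$. It follows that $\varepsilon(\cdot)$ is a decreasing bijection from $(-1,\infty)$ onto $(-k,\infty)$ with $\varepsilon(0)=1$.

**Theorem 4.1.** *Let $\Theta$ have any distribution with $0<\mu<\infty$. Suppose that $k=1$ or $\min_iL_i\ge\ln3$.*

*(i) The $D$-optimal individual designs are exactly the designs $\xi_\gamma$ for which $\gamma$ maximizes*
$$\frac{J(s(\gamma))}{s(\gamma)}\;w_0\prod_{i=1}^kw_iz_i^2e^{-z_i}\tag{4.2}$$
*over $(-1,\infty)$. The maximum is attained, and every maximizer solves*
$$\varepsilon(\gamma)=\eta(s(\gamma)).\tag{4.3}$$

*(ii) If $J$ is concave, in particular for a normal random intercept, then (4.3) has exactly one solution $\gamma^*$. The design $\xi_{\gamma^*}$ is the only $D$-optimal individual design, and giving it to all units is a $D$-optimal population design.*

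For the Gamma distribution $\eta<1$, so $\gamma^*>0$ and $z(\gamma^*)>2$. Theorem 4.4 of M. Schmidt and Schwabe (2018) is the special case in which the distribution is Gamma and all sides are long.

For concave $J$ the next theorem identifies all rectangular regions on which a design of this form is optimal.

**Theorem 4.2.** *Let $J$ be concave and let $L_1,\dots,L_k>0$ be arbitrary. Then (4.3) has exactly one solution $\gamma^*$. The design $\xi_{\gamma^*}$ is $D$-optimal if and only if, at $\gamma=\gamma^*$,*
$$e^{L_i}\rho\bigl(\min(L_j,\tau)\bigr)\ \ge\ \rho(z_j)+\frac{2(1+\gamma)}{z_j^2}\qquad\text{for all short sides }i\text{ and all sides }j\ne i.\tag{4.4}$$
*If (4.4) holds, the conclusions of Theorem 4.1 (ii) remain true. If it fails, no design supported on $\mathscr X_0$ is $D$-optimal.*

For $L_j\le\tau$ the inequality in (4.4) becomes
$$(e^{L_i}-1)(e^{L_j}-1)\ge2(1+\gamma).\tag{4.5}$$

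**Remark 4.3.** For $\gamma\ge0$, the inequality that has to be verified for $\xi_\gamma$ coincides with the optimality condition for equal weights in a negative binomial model with independent observations. When all sides are long, it is therefore known from D. Schmidt and Schwabe (2017). For binary covariates, the reduction to the pairwise conditions (4.5) is Theorem 1 of Graßhoff et al. (2018). Lemma A.1 below covers continuous covariates with any mixture of short and long sides, as well as negative $\gamma$.

**Corollary 4.4.** *The constant $\ln3$ in Theorem 4.1 cannot be lowered. If $k=2$ and $L_1=L_2<\ln3$, then for Gamma block effects with sufficiently small rate $b$ no design supported on $\mathscr X_0$ is $D$-optimal.*

Below the threshold, settings that differ from $d$ in several coordinates may thus be needed. Let $\bar\xi_l$ be the uniform distribution on the vertices that differ from $d$ in exactly $l$ coordinates.

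**Theorem 4.5.** *Let $\Theta$ have any distribution with $0<\mu<\infty$. Let $k\ge2$ and $L_1=\dots=L_k=L\le\tau$. Then there is a $D$-optimal individual design of the form*
$$\alpha_0\bar\xi_0+\alpha_j\bar\xi_j+\alpha_{j+1}\bar\xi_{j+1},\qquad 1\le j\le k-1,$$
*with nonnegative weights summing to one. It is found by maximizing*
$$J\bigl(m\lambda(d)\sigma\bigr)\,\sigma^k\operatorname{Var}(T)\,\bigl(E[T(k-T)]\bigr)^{k-1}\tag{4.6}$$
*over $j$ and the weights, where $\sigma=\sum_l\alpha_le^{-lL}$ and $P(T=l)=\alpha_le^{-lL}/\sigma$.*

Since $\ln3<\tau$, Theorems 4.1 and 4.5 together cover equal side lengths of every size.

The quasi-likelihood information, built from the marginal means and covariances, depends only on $\mu$ and $\operatorname{Var}\Theta$. By the Sherman–Morrison formula it equals the Fisher information for the Gamma distribution with the same two moments. The next theorem shows that the resulting design is exactly optimal only for Gamma block effects, and that it always errs in the same direction.

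**Theorem 4.6.** *In the setting of Theorem 4.1 suppose that $0<\operatorname{Var}\Theta<\infty$ and that $\Theta$ is not Gamma distributed. Let $\xi_\gamma$ be $D$-optimal, and let $\xi_{\tilde\gamma}$ be $D$-optimal for the Gamma distribution with the same mean and variance. Then $\gamma<\tilde\gamma$. Consequently $\xi_\gamma$ puts strictly more weight on $d$ than $\xi_{\tilde\gamma}$, and its other support points are at least as close to $d$.*

**Example 4.7.** Consider Gamma block effects with $b=1$, and let $\lambda(d)=1$. For $k=1$, $L_1=10$ and $m=10$, equation (4.3) gives $\gamma^*\approx1.77$, $z\approx2.341$ and $w_0\approx0.297$. This agrees with the example of M. Schmidt and Schwabe (2018).

Now let $k=2$, $L_1=L_2=\ln4$ and $m=21$, a case that their theorem excludes. For $\gamma=1$ we get $(\omega_0,\omega_1,\omega_2)=(1/2,4/5,4/5)$, $\varepsilon(1)=1/10$ and $s(1)=9$. Thus (4.3) holds. The $D$-optimal design takes 5 observations at $d$ and 8 at each of the two neighbouring vertices.

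Our last result shows that Theorem 3.2 (iii) needs a hypothesis on the distribution.

**Theorem 4.8.** *Let $P(\Theta=0)=P(\Theta=1)=1/2$, $m=10$, $\lambda(d)=1$, $k=100$ and $L_1=\dots=L_k=3$. Then no population design that gives the same individual design to all units is $D$-optimal.*

## 5 Discussion

The form of the optimal design in the Poisson-Gamma model does not depend on conjugacy. Under the conditions of Theorem 4.1, the distribution of the block effect only selects a member of the family $\xi_\gamma$. For a normal random intercept this member is found from one scalar equation, whatever the number of covariates. The equation involves only the series for $J$ and $J'$, whose terms are determined by one-dimensional integrals.

Some cases remain open. We have not determined the optimal design when the side lengths are unequal and (4.4) fails. For nonconcave $J$ we have determined optimal individual designs, but not optimal population designs. We do not know whether convexity of $\varphi$ alone suffices in Theorem 2.3. Finally, as in the Gamma case, the distribution of the block effect is assumed known.

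## A Appendix

**Proof of Theorem 2.1.** The total $N=\sum_jY_j$ has the probabilities $p_n(s)$. Given $N$ and $\Theta$, the responses are multinomial with cell probabilities $\lambda(x_j)/s$, which do not involve $\Theta$. Since $\partial\ln s/\partial\beta=\bar f$, the score is
$$g_N\bar f+\sum_jY_j\bigl(f(x_j)-\bar f\bigr).$$
Given $N$, the second term has mean zero and covariance matrix $(N/s)\sum_j\lambda(x_j)(f(x_j)-\bar f)(f(x_j)-\bar f)^T$. The claim follows from $EN=\mu s$. ∎

**Proof of Lemma 2.2.** Since $g_N=E(N-U\mid N)$, we have $Eg_N=0$ and $J(s)\le E(N-U)^2=\mu s$. Also $J(s)>0$, because $g_0=-u_0<0$.

We next show that the series in (2.2) is continuous in $s$. Let $V_n=\operatorname{Var}(U\mid N=n)=u_n(u_{n+1}-u_n)$, so that $u_n\delta_n=u_n-V_n$. Let $W=(N-U)^4/U$, with $W=0$ if $U=0$. By the Cauchy–Schwarz inequality,
$$V_n^2\le\bigl(E[(N-U)^2\mid N=n]\bigr)^2\le u_nE(W\mid N=n).$$
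Hence
$$p_nu_n\delta_n^2\le p_n\bigl(u_n+V_n^2/u_n\bigr)\le E\bigl[(U+W)1_{\{N=n\}}\bigr].$$
The bounds on the right are nonnegative, and they are continuous in $s$ by dominated convergence. Since $E[(N-U)^4\mid U]=U+3U^2$, their sum is the continuous function $4\mu s+P(\Theta>0)$. By Dini's theorem their series converges locally uniformly, and hence so does the series in (2.2).

By (2.1) and summation by parts,
$$\begin{aligned}
s\frac d{ds}\sum_{n\le K}p_ng_n^2&=\sum_{n\le K}p_nu_n\bigl(g_{n+1}^2-g_n^2-2g_n\delta_n\bigr)-(K+1)p_{K+1}g_{K+1}^2\\
&=\sum_{n\le K}p_nu_n\delta_n^2-(K+1)p_{K+1}g_{K+1}^2 .
\end{aligned}$$
Divide by $s$ and integrate over $[s_1,s_2]\subset(0,\infty)$. The numbers $r_n=\int_{s_1}^{s_2}p_ng_n^2\,ds/s$ are summable, so $nr_n\to0$ along a subsequence. Along this subsequence we obtain
$$J(s_2)-J(s_1)=\int_{s_1}^{s_2}\sum_np_nu_n\delta_n^2\,\frac{ds}s .$$
This proves continuous differentiability and the formula for $J'$. If $J'(s)$ were zero, all $g_n$ would equal $g_0<0$, contradicting $Eg_N=0$. ∎

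**Proof of Theorem 2.3.** Put $\Delta_n=u_{n+1}-u_n=1-\delta_n$.

*Step 1: reduction to an inequality for each $n$.* By Lemma 2.2, $J'=\sum_nb_n\delta_n^2$ with $b_n=(n+1)p_{n+1}/s$. From (2.1) we get
$$u_{n+1}b_n=(n+1)b_{n+1},\qquad sb_n'=nb_n-(n+1)b_{n+1},\qquad s\delta_n'=u_n\delta_n-u_{n+1}\delta_{n+1}.$$
Summation by parts gives
$$s\frac d{ds}\sum_{n\le K}b_n\delta_n^2=\sum_{n\le K}b_n\Bigl[u_{n+1}(\delta_{n+1}-\delta_n)^2-2\Delta_n\delta_n^2\Bigr]-(K+1)b_{K+1}\delta_{K+1}^2 .$$
It therefore suffices to prove that, for all $s>0$ and $n\ge0$,
$$u_{n+1}(\delta_{n+1}-\delta_n)^2\le2\Delta_n\delta_n^2.\tag{A.1}$$
Indeed, every partial sum is then nonincreasing in $s$, and so is their limit $J'$.

*Step 2: regularization.* Fix $s$. The hypothesis is invariant under translation, so we may let $e^{-\varphi}$ denote the density of $\ln U$. Then $u_n=a_{n+1}/a_n$, where
$$a_n=\int\exp\bigl(nv-e^v-\varphi(v)\bigr)\,dv .$$
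Replacing $\varphi$ by $\varphi+\alpha e^{-v}$ with $\alpha>0$ preserves $|\varphi'''|\le\varphi''$. For $n\ge0$ the modified $a_n$ converge to the original ones as $\alpha\downarrow0$. In proving (A.1) we may therefore assume that $\varphi''>0$ and that $a_n<\infty$ for all $n\in\mathbb Z$. The definitions of $u_n$, $g_n$, $\delta_n$ and $\Delta_n$ then extend to $n\in\mathbb Z$.

Let $E_n$ denote expectation when $\ln U$ has the density $\exp(nv-e^v-\varphi(v))/a_n$, and put $\psi(u)=\varphi'(\ln u)$. From $|(\ln\varphi'')'|\le1$ we get $\varphi'(v)=O(e^{|v|})$. The derivative of this density is therefore integrable, and its integral is zero. This gives
$$E_n\psi(U)=n-u_n=g_n .$$

The function $\psi$ is strictly increasing. It is concave in $u$, because $u^2\psi''(u)=(\varphi'''-\varphi'')(\ln u)\le0$. It is convex as a function of $1/u$, because $\varphi'''+\varphi''\ge0$. Since $E_{n+1}h(U)=E_n[Uh(U)]/u_n$, we also have
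$$\delta_n=\operatorname{Cov}_n\bigl(U,\psi(U)\bigr)/u_n>0,\qquad \Delta_n=\operatorname{Var}_n(U)/u_n>0 .$$

*Step 3: two comparisons with chords.* We use a sign change argument of the kind familiar from total positivity (cf. Karlin, 1968). Fix $n\in\mathbb Z$, put $\kappa=\delta_{n+1}/\delta_n>0$, and define
$$\Lambda(h)=(E_{n+2}h-E_{n+1}h)-\kappa(E_{n+1}h-E_nh)=E_n[r(U)h(U)],$$
where
$$r(u)=\frac{u^2}{u_nu_{n+1}}-\frac{(1+\kappa)u}{u_n}+\kappa .$$
Then $\Lambda(1)=\Lambda(\psi)=0$. The quadratic $r$ has a positive leading coefficient, $r(0)>0$ and $E_nr(U)=0$. Hence it has two distinct positive roots and is negative exactly between them.

Let $A+Bu$ agree with $\psi$ at these roots. Then $B>0$, and concavity gives $r(u)(\psi(u)-A-Bu)\le0$ for all $u>0$. It follows that
$$0\le\Lambda(u)=\Delta_{n+1}-\kappa\Delta_n=1-\kappa .$$
This holds for every $n\in\mathbb Z$, so $\delta_n$ is nonincreasing and $\Delta_n$ is nondecreasing in $n$.

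Next let $\tilde A-\tilde B/u$ agree with $\psi$ at the two roots. Then $\tilde B>0$, and convexity in $1/u$ gives $r(u)(\psi(u)-\tilde A+\tilde B/u)\ge0$. Using $E_n(1/U)=1/u_{n-1}$ we obtain
$$0\le\Lambda(1/u)=\frac{\kappa\Delta_{n-1}}{u_{n-1}u_n}-\frac{\Delta_n}{u_nu_{n+1}} .$$
Since $\Delta_{n-1}\le\Delta_n$, this implies $\kappa\ge u_{n-1}/u_{n+1}$. Together with $0<\kappa\le1$ we get
$$u_{n+1}(1-\kappa)^2\le u_{n+1}(1-\kappa)\le\Delta_{n-1}+\Delta_n\le2\Delta_n .$$
Multiplication by $\delta_n^2$ gives (A.1). ∎

**Proof of Lemma 3.1.** By (3.3), the derivative of $\Psi_\varepsilon$ at $\xi$ towards the one-point design at $x$ is the left side of (3.4) minus $k+\varepsilon$. The derivative towards any other design is the corresponding average. Concavity gives the equivalence. The $\xi$-average of the left side of (3.4) is $k+\varepsilon$, which gives equality on the support.

Now apply (3.3) to the midpoint of two maximizers. Both $\ln$ and $\ln\det$ are strictly concave and strictly increasing. The midpoint would therefore be strictly better unless the two designs have the same $S$, $C$ and $c$. ∎

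**Proof of Theorem 3.2.** (i) The matrices $M_{\rm Po}(\xi)$ form a compact set on which (3.2) is continuous and not identically zero. So a $D$-optimal design exists, and $D$-optimality means maximizing
$$\Phi(\xi)=\ln\det C(\xi)+\ln J(mS(\xi)).$$
At a design $\xi^*$ with regular $C$, the criterion $\Phi$ has the same directional derivatives as $\Psi_\varepsilon$ with $\varepsilon=\eta(mS(\xi^*))$. At a maximizer of $\Phi$ they are nonpositive, so that design maximizes the concave function $\Psi_\varepsilon$.

(ii) If $J$ is concave, then so is $\Phi$, and the argument can be reversed. As $J$ is also strictly increasing, $\ln J$ is strictly concave. Hence all maximizers have the same $S$.

(iii) Given $\zeta$, put $\xi=\sum_iq_i\xi_i$, and write $S_i,c_i,C_i$ for the quantities belonging to $\xi_i$. Subtracting a constant vector from $\tilde f$, with $\lambda$ kept fixed, does not change any determinant. We may thus assume $c(\xi)=0$.

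The upper left entry of $M(\zeta)$ is $\sum_iq_iJ(mS_i)/m$, which is at most $J(mS(\xi))/m$. By $J(s)\le\mu s$ and (3.3), the lower right block satisfies
$$\sum_iq_i\Bigl[\mu C_i+\frac{J(mS_i)}mc_ic_i^T\Bigr]\le\mu C(\xi)$$
in the Loewner order. The determinant of a positive semidefinite matrix is at most the product of the determinants of its diagonal blocks. By (3.2), $\det M(\zeta)\le\det M(\xi)$. ∎

For the regression model of Section 4 we use the coordinates $t_i=\beta_i(d_i-x_i)\in[0,L_i]$ and write $|t|=\sum_it_i$. Then $\lambda=\lambda(d)e^{-|t|}$. Invertible affine changes of $\tilde f$ and constant factors in $\lambda$ change $\Psi_\varepsilon$ only by a constant. When maximizing $\Psi_\varepsilon$ we may therefore take $\tilde f=t$ and $\lambda=e^{-|t|}$.

**Lemma A.1.** *Let $\gamma>-1$ and $\varepsilon=\varepsilon(\gamma)>0$.*

*(i) The design $\xi_\gamma$ is the only maximizer of $\Psi_\varepsilon$ among the designs on $\mathscr X_0$.*

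*(ii) It maximizes $\Psi_\varepsilon$ among the designs on $\mathscr X$ if and only if (4.4) holds. In that case it is the only maximizer.*

**Proof.** Put $y_i=t_i/z_i$ for $i\ge1$, $Y=\sum_{i\ge1}y_i$ and $y_0=1-Y$. The numbers $y_0,\dots,y_k$ are the barycentric coordinates of $t$ with respect to the support of $\xi_\gamma$. Since $w_i=\omega_i/(k+\varepsilon)$,
$$f^TM_{\rm Po}(\xi_\gamma)^{-1}f=\sum_{i=0}^k\frac{e^{z_i}y_i^2}{w_i}=(k+\varepsilon)\sum_{i=0}^k(e^{z_i}+\gamma)y_i^2 .$$
By (4.1), $1-\varepsilon=\gamma(k+\varepsilon)S(\xi_\gamma)$. So (3.4) is equivalent to
$$F(t):=e^{|t|}+\gamma-\sum_{i=0}^k(e^{z_i}+\gamma)y_i^2\ \ge\ 0.$$

(i) The function $h(v)=F(ve_i)$ vanishes at $0$ and $z_i$, and $h'''>0$. Thus $h(v)=v(v-z_i)r(v)$, where the divided difference $r(v)=h[0,z_i,v]$ is strictly increasing. Moreover,
$$r(z_i)=\frac{h'(z_i)}{z_i}=\frac{(z_i-2)e^{z_i}-2\gamma}{z_i^2}\le0,$$
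with equality for a long side. The inequality holds because $(v-2)e^v\le-2<2\gamma$ on $[0,\tau]$, while $(v-2)e^v$ increases to $2\gamma$ on $[\tau,z]$. Therefore $h>0$ on $(0,z_i)$, and for a long side also on $(z_i,\infty)$.

By Lemma 3.1, $\xi_\gamma$ is a maximizer on $\mathscr X_0$. Any other maximizer has the same $M_{\rm Po}$ and is supported on the same $k+1$ zeros of $F$. These points are affinely independent, so the weights agree as well.

(ii) For a short side $i$, a side $j\ne i$ and $v>0$, substitution gives
$$F(L_ie_i+ve_j)=v^2\Bigl[e^{L_i}\rho(v)-\rho(z_j)-\frac{2(1+\gamma)}{z_j^2}\Bigr].\tag{A.2}$$
The minimum of $\rho$ on $(0,L_j]$ is $\rho(\min(L_j,\tau))$. Hence (4.4) is necessary.

Assume now that (4.4) holds, and enlarge every long side to $[0,\infty)$. Long sides have $L_j>\tau$, so (A.2) remains nonnegative on the enlarged region. Following D. Schmidt and Schwabe (2017), we reduce the problem to the edges. Each set $\{|t|=\text{const}\}$ in the enlarged region is a compact polytope on which $F$ is concave. It suffices to consider its extreme points, which have the form
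$$t=\sum_{i\in A}L_ie_i+ve_j,\tag{A.3}$$
where $A$ is a set of short sides and $j\notin A$.

We use induction on $|A|$. The cases $|A|=0$ and $|A|=1$ follow from the proof of (i) and from (A.2). For a short side $l$ and any $t$ with $t_l=0$ we have
$$F(t+L_le_l)-F(t)=(e^{L_l}-1)\bigl(e^{|t|}-1-KY\bigr),\qquad K=\frac{2(1+\gamma)}{e^{L_l}-1}>0.\tag{A.4}$$
Take $t=z_ie_i$ with $i\neq l$. Then $F(t)=0$ and $Y=1$, while $F(t+L_le_l)\ge0$ by (A.2). Thus $e^{z_i}\ge1+K$ for all sides $i\ne l$.

Now let $t$ have the form (A.3) with $A\ne\emptyset$ and $l\notin A\cup\{j\}$. Then $Y\ge1$, and Bernoulli's inequality gives
$$e^{|t|}=\prod_{i\ne l}(e^{z_i})^{y_i}\ge(1+K)^Y\ge1+KY .$$
By (A.4), adding $l$ to $A$ does not decrease $F$. This completes the induction.

Any other maximizer $\xi$ has the same $M_{\rm Po}$, so $\int t_it_je^{-|t|}d\xi=0$ for $i\ne j$. It is thus supported on $\mathscr X_0$ and equals $\xi_\gamma$ by (i). ∎

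**Lemma A.2.** *Let $k\ge2$ and $\varepsilon(\gamma)>0$. Then $z(\gamma)<2.4$. If in addition $\min_iL_i\ge\ln3$, then (4.4) holds.*

**Proof.** Take two different sides $i,j$ and put $B=\max(e^{z_i},e^{z_j})$. If $\gamma>0$, then (4.1) gives $\gamma/(1+\gamma)+2\gamma/(B+\gamma)<1$, that is,
$$2\gamma^2+\gamma<B.\tag{A.5}$$
Since $B\le e^z=2\gamma/(z-2)$, we get $(z-2)\bigl(1+(z-2)e^z\bigr)<2$. The left side is increasing for $z>2$ and exceeds 2 at $z=2.4$. Hence $z<2.4$ and $2\gamma<0.4e^{2.4}<4.5$. Both bounds are trivial for $\gamma\le0$.

Now let $\min_lL_l\ge\ln3$ and let $i$ be short. As $z>\tau>\ln3$, both $e^{z_i}$ and $e^{z_j}$ are at least 3. We have $B\ge2+\gamma$: this is clear for $\gamma\le1$, and it follows from (A.5) for $\gamma>1$.

If $L_j\le\tau$, then $(e^{L_i}-1)(e^{L_j}-1)\ge2(B-1)\ge2(1+\gamma)$, which is (4.5). If $L_j>\tau$, then $\tau<z_j<2.4$, and
$$\rho(z_j)+\frac{2(1+\gamma)}{z_j^2}<\rho(2.4)+\frac{6.5}{\tau^2}<1.75+2.6<3\rho(\tau)\le e^{L_i}\rho(\tau).\qquad∎$$

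**Proof of Theorem 4.2.** Apply Theorem 3.2 and Lemma A.1 (i) to the design region $\mathscr X_0$. A design that is $D$-optimal on $\mathscr X_0$ exists, and it equals $\xi_\gamma$ for a solution $\gamma$ of (4.3). Conversely, every solution has $\varepsilon(\gamma)>0$ and gives a design that is $D$-optimal on $\mathscr X_0$.

By Theorem 3.2 (ii) all solutions have the same $s(\gamma)$, and hence the same $\varepsilon(\gamma)$. So there is exactly one solution $\gamma^*$, and $\xi_{\gamma^*}$ is the only $D$-optimal design on $\mathscr X_0$.

Again by Theorem 3.2, $\xi_{\gamma^*}$ is $D$-optimal on $\mathscr X$ if and only if it maximizes $\Psi_{\varepsilon(\gamma^*)}$ there. By Lemma A.1 (ii) this is equivalent to (4.4). In that case every $D$-optimal design has the same $S$ and thus maximizes the same criterion $\Psi_{\varepsilon(\gamma^*)}$, so it equals $\xi_{\gamma^*}$. The statement on population designs is Theorem 3.2 (iii). ∎

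**Proof of Theorem 4.1.** (i) Let $\xi^*$ be a $D$-optimal design, which exists by Theorem 3.2. It maximizes $\Psi_\varepsilon$ for $\varepsilon=\eta(mS(\xi^*))>0$. Choose $\gamma$ with $\varepsilon(\gamma)=\varepsilon$. Condition (4.4) is empty for $k=1$ and holds by Lemma A.2 for $k\ge2$. By Lemma A.1 we have $\xi^*=\xi_\gamma$, and so $\gamma$ solves (4.3).

Thus the family $\xi_\gamma$ contains all $D$-optimal designs. By (3.2), $\det M(\xi_\gamma)$ is a positive constant times (4.2), which proves (i).

(ii) This follows from Theorem 4.2, because (4.4) holds at $\gamma^*$ for the same reasons. ∎

**Proof of Corollary 4.4.** Write $L=L_1=L_2$. Both sides are short for every $\gamma$. We have $0<\varepsilon(\gamma^*)\le be^L/(m\lambda(d))$. As $b\to0$, the solution $\gamma^*$ therefore tends to the zero $\gamma_0$ of $\varepsilon(\cdot)$, which is positive. By (4.1), $2\gamma_0^2+\gamma_0=e^L\in(1,3)$, so $1/2<\gamma_0<1$. Hence
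$$(e^L-1)^2=(2\gamma_0-1)^2(1+\gamma_0)^2<2(1+\gamma_0).$$
Thus (4.5) fails for small $b$, and Theorem 4.2 applies. ∎

**Proof of Theorem 4.5.** Let $\xi^*$ be $D$-optimal and put $\varepsilon=\eta(mS(\xi^*))$. Use the coordinates $y=t/L\in[0,1]^k$. Among the designs supported on the vertices choose a maximizer $\xi$ of $\Psi_\varepsilon$. By concavity we may average over permutations of the coordinates, so that $\xi=\sum_l\alpha_l\bar\xi_l$.

We show that $\xi$ has the stated form and maximizes $\Psi_\varepsilon$ on the whole cube. By Theorem 3.2 (i) and Lemma 3.1 it then has the same $M_{\rm Po}$ as $\xi^*$, and is therefore $D$-optimal.

*Step 1: the optimality condition.* Define $\sigma$ and $T$ as in the theorem, and put $\bar T=ET$, $v=\operatorname{Var}T$ and $h=E[T(k-T)]$. The matrix $C/\sigma$ is a permutation invariant covariance matrix. It has the eigenvalue $v/k$ on $(1,\dots,1)^T$ and the eigenvalue $h/(k(k-1))$ on the orthogonal complement. With (3.2) this gives (4.6). It also shows that $v,h>0$ for the maximizer $\xi$.

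With $\kappa=(k+\varepsilon)\sigma$, condition (3.4) reads
$$Q(y):=\varepsilon+\frac{(|y|-\bar T)^2}v+\frac{k-1}h\Bigl(k\sum_iy_i^2-|y|^2\Bigr)\le\kappa e^{L|y|}.\tag{A.6}$$
Define
$$H(r)=\kappa e^{Lr}-\varepsilon-\frac{(r-\bar T)^2}v-\frac{k-1}h\,r(k-r).$$
Since $\sum_iy_i^2\le|y|$, we have $\kappa e^{L|y|}-Q(y)\ge H(|y|)$, with equality at the vertices. Lemma 3.1, applied to the set of vertices, gives $H(l)\ge0$ for $l=0,\dots,k$, with equality whenever $\alpha_l>0$.

*Step 2: the support.* Let $Z=\{r\in(0,k]:H(r)\le0\}$. This set is not empty, because $v>0$. Suppose that an integer $l$ lies strictly between two points $r_1<r_2$ of $Z$. The signs of $H$ at $0<r_1<l<r_2$ then give $H[0,r_1,l,r_2]\le0$ for the third divided difference. This contradicts $H'''>0$.

Hence $Z\subset[j,j+1]$ for some integer $0\le j\le k-1$. In particular, $T$ takes values in $\{0,j,j+1\}$. This is the stated form, since the case $j=0$ is contained in the form with $j=1$. Moreover, (A.6) holds whenever $|y|\notin(j,j+1)$.

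*Step 3: the remaining points.* Let $|y|=j+\theta$ with $0<\theta<1$. As $Q$ is convex and symmetric, it suffices to consider $y=(1,\dots,1,\theta,0,\dots,0)$ with $j$ ones. There $Q$ is a quadratic polynomial $R(\theta)$ with
$$\tfrac12R'(0)=\frac{j-\bar T}v-\frac{(k-1)j}h .$$

We claim that $R'(0)\le0$. This is clear if $j\le\bar T$. Otherwise $j\ge1$. From $T(T-j)\ge0$ we get $v\ge\bar T(j-\bar T)$, and from $T^2\ge T$ we get $h\le(k-1)\bar T$. Therefore $(j-\bar T)/v\le1/\bar T\le(k-1)j/h$, which proves the claim.

Using (A.6) at the two vertices $\theta=0$ and $\theta=1$, we obtain
$$\begin{aligned}
R(\theta)&=(1-\theta^2)R(0)+\theta^2R(1)+\theta(1-\theta)R'(0)\\
&\le\kappa e^{Lj}\bigl(1+\theta^2(e^L-1)\bigr)\le\kappa e^{L(j+\theta)} .
\end{aligned}$$
The last inequality is $\rho(L)\le\rho(L\theta)$, which holds because $L\le\tau$. Thus (A.6) holds on the whole cube. ∎

**Proof of Theorem 4.6.** The matching Gamma distribution has rate $b=\mu/\operatorname{Var}\Theta$. We first show that
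$$\eta(s)>b/(b+s)\qquad\text{for all }s>0.\tag{A.7}$$
Summation by parts gives $J=\sum_np_nu_n\delta_n$. The boundary term $np_ng_n$ tends to zero because $E|Ng_N|<\infty$. By (2.2) and the Cauchy–Schwarz inequality, $J^2\le\mu s\cdot sJ'$, that is, $\eta(s)\ge J(s)/(\mu s)$.

Furthermore, $\operatorname{Cov}(N,g_N)=E[N(N-U)]=\mu s$ and $\operatorname{Var}N=\mu s(1+s/b)$. A second application of the Cauchy–Schwarz inequality gives $J(s)/(\mu s)\ge b/(b+s)$.

Equality here would make $g_n$ affine in $n$. Then $(n+1)p_{n+1}=\bigl(u_0+(u_1-u_0)n\bigr)p_n$ with $u_1>u_0>0$, so $N$ would be negative binomial. The generating function $Ex^N=Ee^{-s(1-x)\Theta}$ determines the distribution of $\Theta$, which would therefore be Gamma. This proves (A.7).

Write $\varepsilon,S$ and $\tilde\varepsilon,\tilde S$ for the quantities belonging to $\xi_\gamma$ and $\xi_{\tilde\gamma}$. Adding the optimality inequalities for $\Psi_\varepsilon$ and $\Psi_{\tilde\varepsilon}$ gives $(\tilde\varepsilon-\varepsilon)(\ln\tilde S-\ln S)\ge0$. If $\varepsilon=\tilde\varepsilon$, the two designs coincide. Thus $\varepsilon\le\tilde\varepsilon$ would imply $S\le\tilde S$, and then
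$$\varepsilon=\eta(mS)>\frac b{b+mS}\ge\frac b{b+m\tilde S}=\tilde\varepsilon,$$
a contradiction. So $\varepsilon>\tilde\varepsilon$ and $\gamma<\tilde\gamma$.

The distances $z_i$ are nondecreasing in $\gamma$. Finally, $1/w_0=1+\sum_{i\ge1}\omega_i/\omega_0$. The ratio $\omega_i/\omega_0$ equals $(1+\gamma)/(1+\gamma e^{-L_i})$ for a short side and $(2+(z-2)e^z)/z$ for a long side. Both expressions are strictly increasing in $\gamma$, so $w_0$ is strictly decreasing. ∎

**Proof of Theorem 4.8.** Here $\mu=1/2$, $u_0=s/(1+e^s)$ and $u_n=s$ for $n\ge1$. This gives
$$\frac{J(s)}{\mu s}=1-\frac s{1+e^s}>0.6$$
and
$$\frac{J'(s)}\mu=1-\frac s{1+e^s}\Bigl(2-\frac{se^s}{1+e^s}\Bigr)\le1+\frac{s(s-2)}{1+e^s}<1.2 .$$
Hence $\eta<2$.

Let $\xi_\gamma$ be a $D$-optimal individual design. Then $0<\varepsilon=\varepsilon(\gamma)<2$, and all sides are long by Lemma A.2. Thus $\omega_0+100\omega_1=100+\varepsilon$ and $\omega_1=2/z$. If $\gamma\ge0$, then $\omega_0\le1$ and $z\ge2$. If $\gamma<0$, then $\omega_0,\omega_1>1$, so that $\omega_0<2$ and $\omega_1<1.01$. In both cases
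$$s=s(\gamma)<10\,(0.02+e^{-1.98})<1.6 .$$
Since $e^{1.6}<5$ and $J(s)\le\mu s$, it follows that
$$\frac{\mu-J'(s)}{J(s)}\ge\frac{2-1.6\cdot5/6}6=\frac19 .$$

Let $\xi_d$ be the one-point design at $d$, so that $M(\xi_d)=J(m)f(d)f(d)^T/m$. By (3.1) and the equality in (3.4) at $d$,
$$\begin{aligned}
\operatorname{tr}\bigl(M(\xi_\gamma)^{-1}M(\xi_d)\bigr)&=\frac{J(m)}{\mu m}\Bigl[k+\varepsilon+m\,\frac{\mu-J'(s)}{J(s)}\Bigr]\\
&>0.9995\,\Bigl(100+\frac{10}9\Bigr)>101=k+1 .
\end{aligned}$$
The derivative of $\ln\det\bigl((1-q)M(\xi_\gamma)+qM(\xi_d)\bigr)$ at $q=0$ is therefore positive. Giving $\xi_d$ to a small proportion of the units improves on $\xi_\gamma$, and hence on every population design that uses only one individual design. ∎
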